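# How early must the end be known? Online bin packing below √T for symmetric distributions

Claude

*Autonomous unpublished manuscript*

We study online bin packing with i.i.d. item sizes when the number of items $T\le n$ is revealed $h$ periods before the end. For a fixed distribution on finitely many sizes, Banerjee and Freund showed that a notice slightly longer than $\sqrt T$ gives bounded additive loss against the hindsight optimum. For sizes uniform on $[0,1]$, the best earlier guarantee we know of is $O(\sqrt T)$, even if $T$ is known from the start.

We determine what notice is worth when the size distribution is known and symmetric about $1/2$. For the uniform distribution we obtain loss $\tilde O(T^{1/6})$ with a known horizon, and we show that the optimal loss is $\tilde\Theta(n/h)$ for $\sqrt n\le h\le n^{5/6}$. In the worst case over all symmetric distributions, we show that the optimal loss is $n^{o(1)}(\min\{\sqrt n,\,n/h\}+n^{1/4})$ for every $h$.

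## 1 INTRODUCTION

We consider online bin packing in a setting with three features.

(i) *Many types*: Sizes are drawn i.i.d. from a known distribution that is symmetric about $1/2$. It may be continuous or have arbitrarily rare atoms. The main example is the uniform distribution on $[0,1]$.

(ii) *A heads-up*: The number of items $T$ is at most $n$. It is announced when $h$ items remain.

(iii) *A prophet benchmark*: The loss is the expected number of bins used beyond an optimal packing of the same items.

The heads-up model is due to Banerjee and Freund (2024). They show that a notice of $T^{1/2+\epsilon}$ periods suffices for bounded loss when there are finitely many types, each with probability bounded below. Their algorithm postpones every decision that depends on the fluctuations of the arrivals. This works because more items of each type arrive after the heads-up than its count has fluctuated before.

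With a continuum of sizes this is false at fine scales, whatever the notice, and the known guarantees stop at $\sqrt T$. Two questions follow. Can an online algorithm follow the prophet to polynomially better accuracy than $\sqrt T$? If so, how much notice does it need? Our contributions are as follows.

**Below the square root.** For every symmetric distribution we obtain loss $\tilde O(T/h+T^{1/4})$. The bound does not depend on the number of sizes, their probabilities, or a condition number. For symmetric densities that are Lipschitz and positive on $[0,1]$, it improves to $\tilde O(T/h+T^{1/6})$.

*Example 1.1.* Let sizes be uniform on $[0,1]$ and let $T$ be known. The optimal packing wastes $\Theta(\sqrt T)$ space in expectation (Lueker 1982), and online algorithms match this up to a constant factor (Shor 1986, Asgeirsson et al. 2002). Our algorithm matches it up to an additive $O(T^{1/6}\log^4T)$.

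**The value of notice.** We prove that the term $T/h$ is necessary, up to logarithms, already for the uniform distribution. Thus a longer notice keeps reducing the loss well beyond the threshold for finitely many types.

*Example 1.2.* Let $h=n^{0.6}$. If sizes are uniform on $\{0.1,0.2,\dots,0.9\}$, Banerjee and Freund obtain loss $O(1)$. If they are uniform on $[0,1]$, the optimal loss is $n^{0.4+o(1)}$.

**Where notice stops helping.** We construct symmetric distributions on which every algorithm loses $T^{1/4-\varepsilon}$, even with a known horizon. This completes the picture for the symmetric class. With $h=n^\gamma$, the optimal loss is $n^{e+o(1)}$ for the following exponents $e$.

| | $\gamma\le\frac12$ | $\frac12\le\gamma\le\frac34$ | $\frac34\le\gamma\le\frac56$ | $\frac56<\gamma\le1$ |
|---|---|---|---|---|
| Worst symmetric distribution | $1/2$ | $1-\gamma$ | $1/4$ | $1/4$ |
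| Uniform on $[0,1]$ | $1/2$ | $1-\gamma$ | $1-\gamma$ | at most $1/6$ |

We do not know whether the last entry is tight.

### 1.1 Related Work

The closest work is Banerjee and Freund (2024), which builds on the bounded-loss results of Arlotto and Gurvich (2019) and Vera and Banerjee (2020). For accept/reject problems with continuous types, Besbes et al. (2022) and Zhang (2026) relate the loss exponent to the mass near an acceptance threshold. Those problems have finitely many dual prices, whereas ours has a price for every size.

**Bin packing.** Without notice, the optimal waste for uniform sizes is $\Theta(\sqrt{T\log T})$ (Shor 1986, 1991). For arbitrary unknown distributions, Rhee and Talagrand (1993) obtain loss $O(\sqrt T\log^{3/4}T)$ without notice, and Liu and Li (2021) obtain $O(\sqrt T)$ with a known horizon. Darmasubramanian et al. (2026) obtain loss $o(\mathsf{OPT})$ in more general arrival models. These results need fewer assumptions than ours, but give nothing below $\sqrt T$ on our instances.

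**Techniques.** Several ingredients come from earlier work.

- We describe the offline optimum by dual feasible functions (Lueker 1983) acting on a Gaussian process, as in Rhee and Talagrand (1989).
- Reserving slots according to an offline packing follows Rhee and Talagrand (1993). Pairing complementary size classes follows Csirik and Galambos (1986).
- Our rule before the heads-up is a multiscale matching in the spirit of Ajtai et al. (1984) and Shor (1991).
- Our hardest instance borrows the repeated folding of Ben-Tal and Nemirovski (2001) and Yarotsky (2017). It encodes patterns by numbers as in Garey and Johnson (1979).

## 2 PRELIMINARIES

Throughout, $n\ge2$, $\|\cdot\|$ is the supremum norm, and $\tilde O,\tilde\Theta$ hide powers of $\log n$. The letters $c,C$ denote positive constants that may change between occurrences.

**Arrivals.** Bins have capacity 1, and each item is placed irrevocably on arrival. Sizes are i.i.d. with distribution function $F$.

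**Assumption 1 (Symmetry).** *The distribution $F$ is known, and $X\sim F$ implies $1-X\sim F$.*

We call such an $F$ *smooth* if it has a Lipschitz density that is positive on all of $[0,1]$.

For $0<x<1$ let $s(x)$ be the midpoint of the set of $x$-quantiles of $F$, and put $s(0)=0$, $s(1)=1$. Then $s$ is nondecreasing and $s(x)+s(1-x)=1$. We write the size of item $t$ as $s(x_t)$, where the *labels* $x_t$ are i.i.d. uniform on $[0,1]$. An algorithm can draw each label from its conditional law given the size, so we treat labels as observed.

The *profile* of a multiset $S$ of labels is
$$Z_S(y)=\#\{x\in S:x\ge1-y\}-\#\{x\in S:x\le y\},\qquad 0\le y\le\tfrac12 .$$
Complementary labels $x$ and $1-x$ cancel in the profile. For an interval $I$ of periods, $Z_I$ is the profile of the items arriving in $I$.

**Lemma 2.1.** *With probability at least $1-n^{-2}$, for every interval $I$ of periods and every interval $A\subseteq[0,1]$,*
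$$\big|\#\{t\in I:x_t\in A\}-|I||A|\big|\le C\big(\sqrt{|I||A|\log n}+\log n\big).$$

We call this the *good event*. On it,
$$|Z_I(y)-Z_I(y')|\le C\big(\sqrt{|I||y-y'|\log n}+\log n\big).\tag{1}$$

**Objective function.** Let $\mathcal K$ be the set of nondecreasing $u:[0,1]\to[0,1]$ such that
$$u(x)+u(1-x)=1,\qquad u(a)+u(b)+u(c)\le1\ \text{ whenever }a+b+c\le1 .$$
For $0<\tau<1/2$, the set $A_\tau=\{y:u(s(y))<\tau\}$ has the form $[0,y]$ or $[0,y)$ with $y\le1/2$. For a right-continuous $Z$ with left limits, let $Z(A_\tau)$ be $Z(y)$ or $Z(y-)$, respectively. Define
$$V(Z)=\sup_{u\in\mathcal K}\int_0^{1/2}Z(A_\tau)\,d\tau .$$

**Proposition 1.** *(i) $V$ is convex, positively homogeneous and monotone, and $V(Z+c)=V(Z)+c/2$ for real $c$. In particular, $|V(Y)-V(Z)|\le\|Y-Z\|/2$.*

*(ii) Every multiset $S$ needs at least $|S|/2+V(Z_S)$ bins. The algorithm of Karmarkar and Karp (1982) packs it into $|S|/2+V(Z_S)+O(\log^2(|S|+2))$ bins.*

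Both statements above are proved in Appendix A.1.

**Time horizon.** We use the following version of the heads-up model.

**Assumption 2 (Heads-up).** *Integers $1\le h\le n$ are known. The horizon $T\le n$ is fixed in advance and is revealed after $\hat T=\max\{T-h,0\}$ items have been placed.*

A known horizon is the case $h=n=T$.

**Performance benchmark.** Let $\mathsf{ALG}$ and $\mathsf{OPT}$ be the numbers of nonempty bins used by an online algorithm and by an optimal packing. Put
$$\mathcal L_{\mathsf{ALG}}(T)=\mathbb E[\mathsf{ALG}-\mathsf{OPT}],\qquad \mathcal L^*_F(n,h)=\inf_{\mathsf{ALG}}\max_{T\le n}\mathcal L_{\mathsf{ALG}}(T),$$
where the infimum includes randomized algorithms.

**Theorem 2.2.** *Under Assumptions 1 and 2 there is an algorithm such that, for every $T\le n$,*
$$\mathcal L_{\mathsf{ALG}}(T)\le C\,(T/h+T^{1/4})\log^4n,$$
*with $C$ absolute. If $F$ is smooth, there is one with $\mathcal L_{\mathsf{ALG}}(T)\le C_F\,(T/h+T^{1/6})\log^4n$.*

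**Theorem 2.3.** *(i) Let $F$ be symmetric and atomless, with $F(1/3)<1/2$. For $\sqrt n\le h\le n$,*
$$\mathcal L^*_F(n,h)\ge c_F\,\frac{n}{h\log n}-1 .$$

*(ii) For every $\varepsilon>0$ and every sufficiently large $T$, there is a symmetric distribution on $O_\varepsilon(\log^2T)$ sizes on which every algorithm has loss at least $T^{1/4-\varepsilon}$, even if it knows $T$.*

**Corollary 2.4.** *Uniformly in $h$, the supremum of $\mathcal L^*_F(n,h)$ over symmetric $F$ is $n^{o(1)}(\min\{\sqrt n,n/h\}+n^{1/4})$. For each smooth $F$ and $h\le n^{5/6}$, we have $\mathcal L^*_F(n,h)=\tilde\Theta(\min\{\sqrt n,n/h\})$.*

*Proof.* For $h\ge\sqrt n$, combine the two theorems. For smaller $h$, the lower bound follows because extra notice can be ignored. For the upper bound, append $\lceil\sqrt n\rceil$ simulated items to the input. This creates that much notice and raises $\mathsf{OPT}$ by at most $\lceil\sqrt n\rceil$. □

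## 3 ALGORITHMIC FRAMEWORK

We first show that an algorithm can postpone packing the imbalance between large and small items, provided the postponed profile is regular enough. With $r$ items still guaranteed to arrive, it may have slope of order $r$.

Two costs then compete, up to logarithms. Smoothing the profile to slope $r$ costs at most $T/r$. Starting to pack it when $r$ items remain costs only $r/\sqrt T$. They balance at $T^{1/4}$. For smooth $F$ we reduce the first cost to $T^{3/2}/r^2$, which gives $T^{1/6}$. Proofs not given here are in Appendix A.2.

**Rounds.** Let $R$ be a power of two in $[C_0\log^3n,\,2C_0\log^3n)$, for a large absolute constant $C_0$. Let $r^*=\min\{h,T^{3/4}\}$ for the first bound of Theorem 2.2, and $r^*=\min\{h,T^{2/3}\}$ for the second. If $r^*<16R$, the claimed bound follows from $\mathsf{ALG}\le T$. So we assume $r^*\ge16R$.

Let $r_j$ be the number of items remaining at the start of round $j$. The length $m_j$ of the round is the largest power of two not exceeding $\min\{h,r_j\}/2$. The algorithm can compute $m_j$, because $r_j>h$ before the heads-up. Let $J$ be the last round with $m_J\ge4R$.

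We have $m_{j+1}\in\{m_j,m_j/2\}$ and $m_J=4R$. Among the rounds with $r_j\le h$, each length occurs at most twice and $r_j<4m_j$. Hence $J=O(T/h+\log n)$. Let $W_j$ be the profile of round $j$, and let $G_j=\sum_{i<j}W_i$.

**Slots and targets.** A *slot* with label $x$ is reserved space of size $s(x)$ in some bin. The algorithm keeps a multiset $P$ of empty slots. In round $j$ their labels are multiples of $w_j=R/m_j$ other than $0,\frac12,1$. Such a multiset is *reduced* if it contains no two complementary labels.

At the start of round $j$ the algorithm chooses a *target* $\Psi_j:[0,\frac12]\to\mathbb R$. The target is *admissible* if it varies by at most $R/32$ on each cell $[iw_j,(i+1)w_j]$. Its discretization $[\Psi_j]$ equals $\lfloor\Psi_j(iw_j)-\Psi_j(0)\rfloor$ on $[iw_j,(i+1)w_j)$ and is continuous at $\frac12$.

> **Algorithm 1.** In each round $j=1,\dots,J$:
>
> 1. Round all slot labels down to multiples of $w_j$. Discard slots with label $0$ or $\frac12$.
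> 2. Let $Q$ be the reduced multiset with $Z_Q=-Z_P-[\Psi_j]$. Pack $Q$ into new bins by Karmarkar–Karp, and add its elements to $P$ as empty slots.
> 3. Round the label of each arriving item up to a multiple $x$ of $w_j$. If $x\in\{\frac12,1\}$, give the item a private bin. Otherwise put it in a slot with label $x$. If there is none, put it in a new bin and create a slot with label $1-x$ there.
>
> The fewer than $8R$ items after round $J$ get private bins.

**Lemma 3.1.** *Put $\Psi_0=W_0=\Psi_{J+1}=0$ and $c_j=V(\Psi_{j-1}+W_{j-1}-\Psi_j)$. On the good event, if all targets are admissible, then*
$$\mathsf{ALG}\le\frac T2+\sum_{j=1}^{J+1}c_j+O(JR).$$

It remains to choose the targets.

### 3.1 Periods before $\hat T$

Let $a$ be the first round with $r_a\le h$. All earlier rounds have the same length $m>h/4$ and the same width $w=R/m$.

A *block of level $i$* is a set of rounds of the form $\{p2^i+1,\dots,(p+1)2^i\}$. For such a block $I$, let $\tilde Z_I$ be the linear interpolation of $Z_I$ at the multiples of $2^iw$. If $2^iw>\frac12$, put $\tilde Z_I=0$. The binary expansion of $j-1$ partitions the first $j-1$ rounds into a family $\mathcal B_j$ of blocks with distinct levels. We set
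$$\Psi_j=\sum_{I\in\mathcal B_j}\tilde Z_I\qquad(j<a).\tag{2}$$
Older arrivals are thus remembered at a coarser resolution.

**Lemma 3.2.** *On the good event the targets (2) are admissible. If also $\Psi_a\ge G_a$, then $\sum_{j\le a}c_j\le C(T/h)\log^3n$.*

### 3.2 Final Periods after $\hat T$

Define the least $L$-Lipschitz majorant and the excess oscillation of a function by
$$\mathcal M_LY(y)=\sup_{y'}\{Y(y')-L|y-y'|\},\qquad\omega_L(Y)=\sup_{y,y'}\{|Y(y)-Y(y')|-L|y-y'|\}.$$
The map $\mathcal M_L$ is 1-Lipschitz for $\|\cdot\|$. Directly from the definitions,
$$Y\le\mathcal M_LY\le Y+\omega_L(Y),\qquad\mathcal M_{L+L'}Y+W\le\mathcal M_L(Y+W)+\omega_{L'}(W).\tag{3}$$

Let $\kappa$ be the first round with $r_\kappa\le r^*$. Then $a\le\kappa\le J$ and $r_\kappa>r^*/2$. We smooth the profile until round $\kappa$, and afterwards pack it in proportion to the elapsed time:
$$\Psi_j=\mathcal M_{r_j/256}\,G_j\quad(a\le j\le\kappa),\qquad\Psi_j=\frac{m_j}{m_{j-1}}(\Psi_{j-1}+W_{j-1})\quad(\kappa<j\le J).\tag{4}$$

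**Lemma 3.3.** *On the good event the targets (4) are admissible, and $c_j\le C\log n$ for $a<j\le\kappa$.*

Let $B$ be a Brownian motion on $[0,\frac12]$ with $\operatorname{Var}B(y)=2y$. The cost of smoothing is
$$\Gamma(t,L)=\mathbb EV\big(\mathcal M_L(\sqrt tB)\big)-\sqrt t\,\mathbb EV(B).$$

**Lemma 3.4.** *With $t=T-r_\kappa$ and $L=r_\kappa/512$,*
$$\frac T2+\mathbb E\sum_{j>\kappa}c_j\le\mathbb E\,\mathsf{OPT}+\Gamma(t,L)+C\Big(\frac{r^*}{\sqrt T}\log n+\log^2n\Big).$$
*Moreover, $\Gamma(t,L)\le C(t/L)\log n$.*

The reason for the small error is that independent fluctuations add in variance. Noise of variance $v$ raises the expected cost by order $\sqrt{t+v}-\sqrt t$, which is much less than $\sqrt v$ when $v\ll t$.

**Making room in every bin.** For smooth $F$, smoothing is much cheaper than Lemma 3.4 suggests. Consider the contraction $x\mapsto\epsilon+(1-2\epsilon)x$ of all sizes. It preserves which pairs fit together, and it makes every nearly full triple larger by about $\epsilon$. So it dominates all small perturbations of the constraints on triples. Yet it changes the variance of the profile only by a factor $1+O(\epsilon)$.

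For smooth $F$ and continuous $Y$ on $[0,\frac12]$, write
$$U(Y)=V(Y\circ s)=\sup_{u\in\mathcal K}\int_0^{1/2}Y(q_u(\tau))\,d\tau,\qquad q_u(\tau)=\inf\{x:u(x)\ge\tau\}.$$
Let $Y^\delta(x)$ be the maximum of $Y$ over the points within distance $\delta$ of $x$.

**Lemma 3.5.** *Let $0<\delta\le1/16$, $\epsilon=4\delta$ and $\psi(x)=(x-\epsilon)^+/(1-2\epsilon)$. Then $U(Y^\delta)\le U(Y\circ\psi)$ for every continuous $Y$.*

*Proof.* Fix $u\in\mathcal K$. Let $g(x)$ be the leftmost maximizer in the definition of $Y^\delta(x)$; it is nondecreasing in $x$. Put $q'(\tau)=\epsilon+(1-2\epsilon)g(q_u(\tau))$. For $x\le\frac12$ let $u'(x)$ be the measure of $\{\tau:q'(\tau)\le x\}$, and extend $u'$ by $u'(1-x)=1-u'(x)$. Then $u'$ is nondecreasing, $q_{u'}=q'$ almost everywhere, and $Y(\psi(q'(\tau)))=Y^\delta(q_u(\tau))$. It suffices to verify the condition on triples for $u'$.

Let $\chi(x)=(x-\epsilon)/(1-2\epsilon)$, so that $\chi(1-x)=1-\chi(x)$. Since $|\chi(q')-q_u|\le\delta<\epsilon/3$, for $x<\frac12$ we have
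$$u(\chi(x)-\epsilon/3)\le u'(x)\le u(\chi(x)+\epsilon/3),$$
each inequality holding whenever its argument lies in $[0,1]$. By symmetry, the upper bound also holds for $x\ge\frac12$.

Now let $a+b+c\le1$. If one of the three is below $\epsilon$, its weight is zero, and the other two have total weight at most 1 by monotonicity and symmetry. Otherwise the three numbers $\chi(\cdot)+\epsilon/3$ are nonnegative and have sum at most $\frac{1-3\epsilon}{1-2\epsilon}+\epsilon\le1$. The condition for $u$ then gives the condition for $u'$. □

**Lemma 3.6.** *If $F$ is smooth, $1\le t\le n$ and $0<L\le n$, then $\Gamma(t,L)\le C_F(1+t^{3/2}L^{-2}\log^2n)$.*

*Proof of Theorem 2.2.* On the good event, Lemmas 3.1–3.3 give
$$\mathsf{ALG}\le\frac T2+\sum_{j>\kappa}c_j+C\Big(\frac Th\log^3n+\log^4n\Big).$$
On every outcome, $\mathsf{ALG}\le n$ and $\sum_{j>\kappa}|c_j|\le Cn\log n$. So the complement of the good event contributes $O(1)$ in expectation. Lemma 3.4 now yields
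$$\mathcal L_{\mathsf{ALG}}(T)\le\Gamma(t,L)+C\Big(\frac Th\log^3n+\frac{r^*}{\sqrt T}\log n+\log^4n\Big),\qquad L\ge\frac{r^*}{1024}.$$
If $r^*=h$ or $r^*=T^{3/4}$, bound $\Gamma$ by Lemma 3.4. If $r^*=T^{2/3}$ and $F$ is smooth, bound it by Lemma 3.6. □

## 4 IMPOSSIBILITY RESULTS

We show first that the term $T/h$ is necessary, and then that the term $T^{1/4}$ is necessary for the symmetric class.

**Short notice.** An algorithm that may have only $h$ periods left must pair most of its medium-sized items, and many of these pairs are loose. Whether a loose pair is costly depends on where the final profile has its maximum. If the horizon turns out to be long, the algorithm cannot predict that location.

*Proof of Theorem 2.3(i).* Constants may depend on $F$, and we may assume that $n$ is large. Put $y_0=F(1/3)$, $\ell=(\frac12-y_0)/3$ and $D=[y_0+\ell,y_0+2\ell]$. Since $F$ is atomless, $s$ is strictly increasing. Hence two labels with sum above 1 never share a bin. Neither do three labels above $y_0$.

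*Step 1: a certificate of loss.* For $y\in(y_0,\frac12)$, give a label weight $0$ if it is at most $y$, weight $1$ if it is at least $1-y$, and weight $\frac12$ otherwise. Every bin has weight at most 1; call the shortfall its *$y$-deficit*. If $Z$ is the final profile, the total weight is $(T+Z(y))/2$.

Scan the items by increasing *position* $\min\{x,1-x\}$, and match each large item to an earlier unmatched small item if possible. Exactly $\max Z$ large items stay unmatched. Pairing the remaining small items gives $\mathsf{OPT}\le(T+\max Z+1)/2$. Therefore
$$Z(y)=\max Z\quad\Longrightarrow\quad\mathsf{ALG}-\mathsf{OPT}\ge(\text{total $y$-deficit})-\tfrac12.\tag{5}$$

The jumps of $Z$ form a simple random walk, independent of their positions. This walk first attains its maximum at any given step with probability at least $c/T$ (Feller 1968, Chapter III). Summing the densities of the order statistics shows that the law of the first maximizer $y^*$ of $Z$ dominates $c$ times Lebesgue measure on $[0,\frac12]$.

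*Step 2: the short horizon.* Let $A=\lceil C_1\log n\rceil$, $t=\lfloor n/A\rfloor$ and $\rho=\epsilon^3t/h$, where $\epsilon$ is small and $C_1$ is large. We may assume $\rho\ge2$, since otherwise the claim is trivial for small $c_F$. The first $t$ items are placed in the same way under the horizons $T_1=t+h$ and $T_2=At$.

Call an item *central* if its position exceeds $y_0$, and *lonely* if it is the only central item in its bin. Under $T_1$, the event $y^*\in(y_0,y_0+\ell)$ has probability at least some $c_1>0$. On it, the bin of every lonely item with position in $D$ has $y^*$-deficit $\frac12$.

If $\mathcal L_{\mathsf{ALG}}(T_1)\ge c_1h/4$, we are done, since $h\ge n/h$. Otherwise Markov's inequality and (5) show that, with probability at least $c_1/2$, at most $2h$ such items exist at time $T_1$. In that case at most $3h$ exist at time $t$.

*Step 3: loose pairs.* Let $\Lambda(y)$ be the total $y$-deficit of the bins that hold two central items at time $t$. Later arrivals cannot change it. Let $Z_t$ be the profile at time $t$. Computing the total weight bin by bin shows that, on $D$, the function $\Phi=Z_t+2\Lambda$ is a constant plus twice the weight of the lonely items. So, on the event of Step 2, $\Phi$ has total variation at most $3h$ on $D$.

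Put $\delta=\epsilon^4t/h^2\le\epsilon^4$, and consider the points $y$ with $y,y+\delta\in D$. We have $\int|\Phi(y+\delta)-\Phi(y)|\,dy\le3h\delta=3\epsilon\rho$. So this increment exceeds $\rho$ on a set of measure at most $3\epsilon$.

On the other hand, $\sqrt{t\delta}=\rho/\epsilon$, and the Berry–Esseen theorem gives $\mathbb P[|Z_t(y+\delta)-Z_t(y)|\le2\rho]\le C\epsilon$. With probability at least $1-C\sqrt\epsilon$, the points with such a small increment have measure at most $\sqrt\epsilon$.

For every other $y$, one of $y$ and $y+\delta$ lies in $H=\{y\in D:\Lambda(y)\ge\rho/2\}$. For small $\epsilon$ we conclude that $|H|\ge\ell/4$ with probability at least $c_1/4$.

*Step 4: the long horizon.* Under $T_2$, let $Y$ be $y^*$ plus an independent uniform variable on $[0,n^{-3}]$. The mutual information between $Y$ and the input is at most $3\log n$. The input consists of $A$ independent blocks of $t$ items, and $Y$ depends on them symmetrically. Mutual information is superadditive over independent blocks, so the first block carries at most $(3\log n)/A$.

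The set $H$ depends only on the first block and the algorithm's coins. If $Y$ were independent of these, then $\mathbb P[Y\in H]$ would be at least some $c_2>0$, by Steps 1 and 3. By Pinsker's inequality, the true probability is at least $c_2-\sqrt{3/(2C_1)}\ge c_2/2$.

Two positions lie within $n^{-3}$ of each other with probability $O(1/n)$. Outside this event, $Y\in H$ implies $Z(Y)=\max Z$, and (5) gives a loss of at least $\rho/4$. Hence $\mathcal L_{\mathsf{ALG}}(T_2)\ge c\rho\ge c\,n/(h\log n)$. □

**Rare sizes.** We build a chain of ever rarer types in which each level amplifies relative changes in the level before. The rarest items must be grouped early, because few of them arrive late. But their correct grouping depends on the late arrivals of the first type.

Fix a large multiple $b$ of 6, and let $I=\{b+6,b+12,\dots,2b\}$. Let $k$ be the least integer with $(b^4/2)^k\ge\sqrt T$. Below, "polylog" means $(\log T)^{O_b(1)}$. The *core types* are $\alpha_1,\dots,\alpha_{k+1}$ and $\beta_{l,i}$ for $l\le k$ and $i\in I$. The *patterns* are the following multisets:

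- $P_{l,i}$ has $i$ copies of $\alpha_l$ and one of $\beta_{l,i}$.
- $Q_{l,i}$ has $i-3$ copies of $\alpha_l$, two of $\beta_{l,i}$ and one of $\alpha_{l+1}$.
- $P_*$ has $b$ copies of $\alpha_{k+1}$.

Put $d=2b+3$. Each pattern $e$ has $k$ *versions*. A version consists of $e$ and two new types private to that version, with multiplicities $d-1-|e|$ and $1$. There are $O_b(\log^2T)$ types in all.

We rescale the capacity to an integer $M$. Besides the typed items there is *sand*, of size 1. Each of these sizes also has a complement, of size $M$ minus that size. For prices $p_z$ on the types, $p(S)$ denotes the total price of a multiset $S$. The next lemma is proved in Appendix A.3.

**Lemma 4.1.** *There are $M\le\mathrm{polylog}$ and distinct sizes in $(1,M/2)$ for the types with the following property. For any prices $p_z\in[0,1]$ there are nonnegative item weights such that the deficit $(d-1)(M-\text{weight})$ of a bin satisfies:*

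*(a) Every version $S$ fills a bin exactly and has deficit $p(S)-1$.*

*(b) Every other bin has nonnegative deficit. If its typed items form a multiset $S$ with $|S|\ge2$, its deficit is at least $p(S)$.*

*(c) The following bins have deficit zero: an item with its complement; $M$ items of sand; $d-1$ items of price 0, topped up with sand; and the complement of a type of price 1, topped up with sand.*

*Proof of Theorem 2.3(ii).* Let $q_0=(\log T)^{-K}$ for a large $K=K(b)$. Put $q_l=q_0b^{-4l}$ and $\rho_l=\sqrt{q_lT}$, so that $\rho_{l+1}=\rho_l/b^2$. Each size is as likely as its complement. Their combined probability is $q_0$ for a private type, $q_l$ for $\alpha_l$, and $q_{l+1}$ for $\beta_{l,i}$. Sand and its complement take the rest.

Call the last $m=\lfloor Tb^{-2k}/(16\log T)^2\rfloor$ periods *late*, and the others *early*. By the choice of $k$,
$$b^{2k}=\Theta_b(T^{1/4}2^{k/2}),\qquad k=O(\log T/\log b).\tag{6}$$
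In particular, $q_{k+1}m$ grows polynomially in $T$.

Condition on the numbers of early and late arrivals in each complementary pair. With probability $1-o(1)$, for every pair of probability $q$ these are within a factor 2 of $qT$ and $qm$; assume so. The *net count* $N_z$ is the number of items of type $z$ minus the number of their complements. Write $N=N^0+N^1$ for its early and late parts. All these parts are independent simple random walks. Except with probability $T^{-\omega(1)}$, every pair of probability $q$ satisfies
$$|N^0_z|\le\sqrt{qT}\log T,\qquad|N^1_z|\le\sqrt{qm}\log T\le\sigma\sqrt{qT},\qquad\text{where }\sigma=b^{-k}/16 .\tag{7}$$

*Step 1: the early arrivals.* Given indices $i_1,\dots,i_k\in I$, put $\lambda_0=0$ and
$$\lambda_l(N)=\frac{N_{\alpha_l}-\lambda_{l-1}-\sum_{i<i_l}i\,N_{\beta_{l,i}}^+}{i_l-3}\quad(l\le k),\qquad\lambda_{k+1}(N)=\frac{N_{\alpha_{k+1}}-\lambda_k}{b}.\tag{8}$$
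Let $\mathcal E$ be the event that $N^0$ satisfies the following conditions for some indices $i_l$.

1. Sand has net count at least $\sqrt T$. Every pattern has a version whose private types both have net count at least $\rho_0$.
2. For each $l\le k$, we have $\sum_i(N^0_{\beta_{l,i}})^+\le b\rho_{l+1}$, $N^0_{\beta_{l,i_l}}\ge4\rho_{l+1}$ and $\lambda_l(N^0)\in[\rho_{l+1}/2,\rho_{l+1}]$.
3. $N^0_{\alpha_{k+1}}\in[3\rho_{k+1},4\rho_{k+1}]$.

We claim that $\mathbb P[\mathcal E]\ge c^{k}$ for large $T$, with $c$ independent of $b$. Conditions 1 and 3 have constant probability, since each of the $O(bk)$ patterns has $k$ independent chances.

For condition 2, fix the levels below $l$. Call $i$ *good* if $N^0_{\beta_{l,i}}\ge4\rho_{l+1}$. By Markov's and Chebyshev's inequalities, with probability at least $\frac12$ the sum condition holds and at least $cb$ indices are good. Each good $i$ can serve as $i_l$ when $N^0_{\alpha_l}$ lies in a certain interval of length at least $b\rho_{l+1}/2$. By (8) these intervals are disjoint and lie in $[0,3\rho_l]$. Their total length is at least $c\rho_l$. So $N^0_{\alpha_l}$ lands in one of them with probability at least an absolute constant. This proves the claim.

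*Step 2: the late arrivals preserve this structure.* Assume $\mathcal E$ and (7), and fix the indices $i_l$ as a function of $N^0$. Let $\Delta_l=|\lambda_l(N)-\lambda_l(N^0)|$. By (8), $\Delta_l\le(\Delta_{l-1}+2\sigma\rho_l)/b$. Therefore
$$\Delta_l\le4\sigma\rho_1b^{-l}=4\sigma b^l\rho_{l+1}\le\rho_{l+1}/4\qquad(l\le k).$$
Writing $\lambda_l=\lambda_l(N)$, we get $0<2\lambda_l\le N_{\beta_{l,i_l}}$ for $l\le k$. Also $\lambda_{k+1}>0$, and every $N_{\alpha_l}$ is positive.

*Step 3: prices and an offline packing.* For either choice of sign, put
$$p_{\alpha_{k+1}}=\frac{1\pm1/b}{b},\qquad p_{\alpha_l}=\frac{1-p_{\alpha_{l+1}}}{i_l-3},\qquad p_{\beta_{l,i}}=(1-i\,p_{\alpha_l})^+,$$
and give private types price 0. Then raise to 1 the price of every type with negative net count. By downward induction, $p_{\alpha_{l+1}}\le3/(2b)\le3/i_l$, and so $1/i_l\le p_{\alpha_l}\le1/(i_l-3)$.

The pattern $P_*$ has price $1\pm1/b$, and every other pattern has price at least 1. For $P_{l,i}$ and $Q_{l,i_l}$ this holds by definition. For $i>i_l$, the price of $Q_{l,i}$ is at least $(i-3)/i_l\ge1$. For $i<i_l$, it is at least $2-(i+3)p_{\alpha_l}\ge1$.

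Offline, first pair items with their complements as far as possible. Next use $P_{l,i}$ exactly $N^+_{\beta_{l,i}}$ times for $i<i_l$, use $Q_{l,i_l}$ exactly $\lfloor\lambda_l\rfloor$ times, and use $P_*$ exactly $\lfloor\lambda_{k+1}\rfloor$ times. The core items suffice by (8) and Step 2. We use the versions from condition 1; their private items suffice because $d(b+1)\rho_2\le\rho_0/2$. All these bins have deficit zero, except that those for $P_*$ have deficit $\pm1/b$.

At most $2b$ items of each $\alpha_l$ remain. Every other remaining typed item has price 0, and every remaining complement belongs to a type of price 1. Pack these, and then the leftover sand, as in Lemma 4.1(c). By (7) there is enough sand when $K$ is large. Only polylog many bins are exceptional, so the total deficit is at most $\pm\lambda_{k+1}/b+\mathrm{polylog}$.

Let $X$ be the number of the algorithm's bins that hold at least two items of type $\alpha_{k+1}$. By Lemma 4.1, each has deficit at least $\pm1/b$, and all its other bins have nonnegative deficit. Both packings have the same total weight. Using both signs, we obtain
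$$(d-1)M\,(\mathsf{ALG}-\mathsf{OPT})\ge|X-\lambda_{k+1}|/b-\mathrm{polylog}.\tag{9}$$

*Step 4: the algorithm cannot track $\lambda_{k+1}$.* Let $X^0$ be the value of $X$ after the early periods. Then $0\le X-X^0\le2q_{k+1}m$. Condition on an early history in $\mathcal E$, including the algorithm's coins, and on all late net counts except $N^1_{\alpha_1}$. By (8), $\lambda_{k+1}$ is affine in $N^1_{\alpha_1}$, with slope at least $(2b)^{-k-1}$ in absolute value. So, with probability at least $\frac12$,
$$|X^0-\lambda_{k+1}|\ge\Sigma:=\frac{\sqrt{q_1m}}{4(2b)^{k+1}}.$$
By the choice of $k$,
$$\frac{2q_{k+1}m}{\Sigma}\le\frac{b\sqrt T\,(2/b^4)^k}{\log T}\le\frac b{\log T},$$
so $|X-\lambda_{k+1}|\ge\Sigma/2$ on this event. By (6), $\Sigma\ge T^{1/4}2^{-3k/2}/\mathrm{polylog}$. The failure probability of (7) is negligible next to $c^k$. Thus (9) gives expected loss at least $T^{1/4}c^k/\mathrm{polylog}=T^{1/4-O(1/\log b)}$. Take $b$ large. □

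## REFERENCES

Ajtai M, Komlós J, Tusnády G (1984) On optimal matchings. *Combinatorica* 4.

Arlotto A, Gurvich I (2019) Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9.

Asgeirsson E, Ayesta U, Coffman E, et al. (2002) Closed on-line bin packing. *Acta Cybernetica* 15.

Banerjee S, Freund D (2024) Good prophets know when the end is near. *Management Science*.

Ben-Tal A, Nemirovski A (2001) On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26.

Besbes O, Kanoria Y, Kumar A (2022) Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

Csirik J, Galambos G (1986) An O(n) bin-packing algorithm for uniformly distributed data. *Computing* 36.

Darmasubramanian KG, Jha S, Khan A, Sreenivas KVN (2026) Optimal online bin packing under prophet, random-order, and learning-from-samples models. arXiv:2612.34286.

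Feller W (1968) *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley.

Garey MR, Johnson DS (1979) *Computers and Intractability*. Freeman.

Karmarkar N, Karp RM (1982) An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*.

Komlós J, Major P, Tusnády G (1975) An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 32.

Liu S, Li X (2021) Online bin packing with known T. arXiv:2112.03200.

Lueker GS (1982) An average-case analysis of bin packing with uniformly distributed item sizes. Technical Report 181, UC Irvine.

Lueker GS (1983) Bin packing with items uniformly distributed over intervals [a,b]. *FOCS*.

Rhee WT, Talagrand M (1989) Optimal bin packing with items of random sizes III. *SIAM Journal on Computing* 18.

Rhee WT, Talagrand M (1993) On line bin packing with items of random size. *Mathematics of Operations Research* 18.

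Shor PW (1986) The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6.

Shor PW (1991) How to pack better than Best Fit: Tight bounds for average-case on-line bin packing. *FOCS*.

Vera A, Banerjee S (2020) The Bayesian prophet: A low-regret framework for online decision making. *Management Science*.

Yarotsky D (2017) Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

Zhang J (2026) Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.

## A OMITTED PROOFS

### A.1 Preliminaries

*Proof of Lemma 2.1.* Apply Bernstein's inequality and a union bound over all $I$ and all $A$ whose endpoints are multiples of $1/n$. Any other $A$ is sandwiched between two such intervals, which changes $|I||A|$ by at most 2. □

*Proof of Proposition 1.* Part (i) holds because $V$ is a supremum of positive linear functionals of mass $\frac12$.

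For (ii), checking one label at a time gives
$$\sum_{x\in S}u(s(x))=\frac{|S|}2+\int_0^{1/2}Z_S(A_\tau)\,d\tau .$$
Each $u\in\mathcal K$ is superadditive, since $u(a)+u(b)\le1-u(1-a-b)=u(a+b)$. So every bin has $u$-weight at most 1, which gives the lower bound.

The Karmarkar–Karp algorithm uses at most $\mathrm{LP}+O(\log^2(|S|+2))$ bins, where $\mathrm{LP}$ is the value of the configuration linear program. By duality, $\mathrm{LP}$ is the total weight of $S$ under some nonnegative weights on its positive sizes that give every configuration weight at most 1. Let $v(x)$ be the largest weight of a multiset of these sizes with total size at most $x$. Then $v$ is nondecreasing and superadditive, and $v(1)\le1$.

Put $u=v$ on $[0,\frac12)$ and $u(\frac12)=\frac12$, and extend $u$ by symmetry. Then $u$ is nondecreasing and $u\ge v$. Let $a+b+c\le1$ with $a$ largest. If $a<\frac12$, the three weights sum to at most $v(1)$. If $a\ge\frac12>b,c$, they sum to at most $u(a)+v(1-a)\le1$. The remaining triple is $(\frac12,\frac12,0)$. Hence $u\in\mathcal K$, and $\mathrm{LP}\le|S|/2+V(Z_S)$. □

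### A.2 Proofs of Lemmas in Section 3

*Proof of Lemma 3.1.* On the good event, each rounded label arrives between $R-R/64$ and $R+R/64$ times in each round. We show by induction that at the end of every round $P$ is reduced and has multiplicities at most $R/12$.

After step 1, the multiplicities are at most $R/6$, and at most $R/6$ slots have been discarded. The jumps of $[\Psi_j]$ are at most $R/32+1$. So $Q$ has multiplicities at most $R/4$. After step 2, $P$ has multiplicities at most $R/2$ and $-Z_P=[\Psi_j]$.

In step 3, consider the slots with labels $x$ and $1-x$. While both kinds are present, every arrival with one of these labels removes a slot. Once one kind is absent, the two are never again present together in that round. More than $R/2$ items with label $x$ arrive, so $P$ ends reduced.

Each non-private arrival with rounded label $x$ adds $Z_{\{x\}}$ to $-Z_P$. So the final jumps of $Z_P$ are at most $R/16+1\le R/12$. This completes the induction.

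Each of the roundings changes a profile by $O(R)$ in norm. Therefore, in round $j$,
$$\big\|Z_Q-(\Psi_{j-1}+W_{j-1}-\Psi_j)-(\Psi_j(0)-\Psi_{j-1}(0))\big\|=O(R).$$
Consider the potential
$$\Pi=\#\text{bins created}-\tfrac12\big(\#\text{items arrived}+|P|\big).$$
It is unchanged by non-private arrivals. It rises by $\frac12$ for each private bin and each discarded slot, and there are $O(JR)$ of these. By Proposition 1, step 2 raises it by at most $c_j+\frac12(\Psi_j(0)-\Psi_{j-1}(0))+O(R)$.

The middle terms telescope to $\frac12\Psi_J(0)$. Since $m_J=4R$, this equals $c_{J+1}+O(R)$, and $|P|=O(R)$ at the end. Summing proves the lemma. □

*Proof of Lemma 3.2.* Let $I$ have level $i$, and first suppose $2^iw\le\frac12$. By (1), $Z_I$ varies by at most $C2^i\sqrt{R\log n}$ on any interval of length $2^iw$. Hence
$$\|Z_I-\tilde Z_I\|\le C2^i\sqrt{R\log n},$$
and $\tilde Z_I$ varies by at most $C\sqrt{R\log n}$ on a cell of width $w$. Both bounds also hold when $2^iw>\frac12$, because then $m<2^{i+1}R$. There are $O(\log n)$ levels, so $\Psi_j$ is admissible for large $C_0$.

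Let $E_j=G_j-\Psi_j$ and $E_0=0$. Then $c_j=V(E_j-E_{j-1})$, and $E_j=\sum_{I\in\mathcal B_j}(Z_I-\tilde Z_I)$ for $j<a$. Since $E_a\le0$, we have $c_a\le\|E_{a-1}\|/2$. Each block enters and leaves $\mathcal B_j$ at most once. So $\sum_{j\le a}c_j$ is at most the sum of $\|Z_I-\tilde Z_I\|$ over the blocks within the first $a-1\le4T/h$ rounds. Each level contributes at most $C(T/h)\sqrt{R\log n}$. □

*Proof of Lemma 3.3.* For $a\le j\le\kappa$, the target varies by at most $r_jw_j/256\le R/64$ on a cell. For $a<j\le\kappa$, (3) and (1) give $c_j\le\frac12\omega_{m_{j-1}/256}(W_{j-1})\le C\log n$.

For $j>\kappa$, unrolling (4) gives
$$\Psi_j=\frac{m_j}{m_\kappa}\Psi_\kappa+\sum_{\kappa\le i<j}\frac{m_j}{m_i}W_i .\tag{10}$$
On a cell of width $w_j$, the first term varies by at most $R/64$. By (1), the $i$th summand varies by at most $C\sqrt{(m_j/m_i)R\log n}$. These bounds sum to $C\sqrt{R\log n}\le R/64$. □

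The next two proofs use two classical facts.

*Strong approximation.* For $m\le n$ uniform labels there is a coupling with a Brownian bridge $B^\circ$ such that $\mathbb E\sup_x|\#\{t:x_t\le x\}-mx-\sqrt mB^\circ(x)|\le C\log n$ (Komlós et al. 1975). The process $-B^\circ(y)-B^\circ(1-y)$ on $[0,\frac12]$ has the law of $B$. So the profile of these labels can be coupled with $\sqrt mB$ at expected distance at most $C\log n$.

*Modulus of continuity.* By the theorems of Lévy and Fernique, there is a random variable $\xi\ge1$ with Gaussian tails such that $|B(y)-B(y')|\le\xi\sqrt{\Delta\log(1/\Delta)}$, where $\Delta=|y-y'|$. Treating $\Delta\ge n^{-2}$ and $\Delta<n^{-2}$ separately gives
$$\omega_L(\sqrt vB)\le C\xi^2\,\frac vL\log n\qquad(v\ge1,\ 0<L\le n).\tag{11}$$

*Proof of Lemma 3.4.* The bound on $\Gamma$ follows from (3) and (11).

Read $m_{J+1}$ as 0. By (10), for $j>\kappa$ we have $c_j=\theta_jV(\mathcal M_{2L}G_\kappa+H_j)$, where
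$$\theta_j=\frac{m_{j-1}-m_j}{m_\kappa},\qquad H_j=\sum_{\kappa\le i<j}\frac{m_\kappa}{m_i}W_i .$$
There are $O(\log n)$ such indices. The weights satisfy $\sum_j\theta_j=1$ and $\theta_j\sum_{\kappa\le i<j}m_\kappa/m_i\le4$.

Replace $G_\kappa$ and the $W_i$ by independent Brownian approximations. This changes each $\mathbb Ec_j$ by $O(\log n)$. It turns $H_j$ into $\sqrt{v_j}B'$, where $B'$ is an independent copy of $B$ and $v_j=\sum_{\kappa\le i<j}m_\kappa^2/m_i$. By (3), (11) and Proposition 1(i),
$$\begin{aligned}\mathbb EV\big(\mathcal M_{2L}(\sqrt tB)+\sqrt{v_j}B'\big)&\le\mathbb EV\big(\mathcal M_L(\sqrt{t+v_j}\,B)\big)+C\frac{v_j}L\log n\\&\le\mathbb EV\big(\mathcal M_L(\sqrt tB)\big)+Cv_j\Big(\frac1{\sqrt t}+\frac{\log n}L\Big).\end{aligned}$$
We have $\theta_jv_j\le4m_\kappa\le2r_\kappa$ and $t\ge T/2$. Summing over $j$ gives
$$\mathbb E\sum_{j>\kappa}c_j\le\sqrt t\,\mathbb EV(B)+\Gamma(t,L)+C\Big(\frac{r^*}{\sqrt T}\log n+\log^2n\Big).$$
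Finally, $\mathbb EV(B)\ge0$ by convexity. Proposition 1(ii) and strong approximation give $\mathbb E\,\mathsf{OPT}\ge T/2+\sqrt T\,\mathbb EV(B)-C\log n$. □

*Proof of Lemma 3.6.* Let $f$ be the density of $F$, and put $Y=B\circ F$. With probability at least $1-n^{-2}$ we have $\xi^2\le C\log n$. The complementary event contributes $O(1)$ to the expectations below, by Cauchy–Schwarz.

A maximizer $y'$ in the definition of $\mathcal M_L(\sqrt tB)(y)$ satisfies $\frac L2|y-y'|\le\omega_{L/2}(\sqrt tB)$. By (11), $|y-y'|\le CtL^{-2}\log^2n$. Therefore
$$V\big(\mathcal M_L(\sqrt tB)\big)\le\sqrt t\,U(Y^\delta),\qquad\delta=\frac{Ct\log^2n}{L^2\min f}.$$
If $\delta>1/16$, the lemma follows from $\Gamma\le\sqrt t\,\mathbb E\|B\|/2$. Otherwise Lemma 3.5 gives $U(Y^\delta)\le U(Y\circ\psi)$.

Both $Y$ and $Y\circ\psi$ are centered Gaussian processes that start at 0 and have independent increments. Their variance rates are $2f(x)$ and $2f(\psi(x))\psi'(x)$. Since $|\psi(x)-x|\le4\delta$ and $\log f$ is Lipschitz, the second rate is at most $(1+C_F\delta)^2$ times the first. So $(1+C_F\delta)Y$ has the law of $Y\circ\psi$ plus an independent centered process. Jensen's inequality yields
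$$\mathbb EU(Y\circ\psi)\le(1+C_F\delta)\,\mathbb EU(Y)=(1+C_F\delta)\,\mathbb EV(B).$$
Hence $\Gamma(t,L)\le C_F(1+\delta\sqrt t)$. □

### A.3 Proof of Lemma 4.1

We first assign integers $\nu_z$ to the types. Call the second private type of each version *dependent*, and all other types *free*. Choose the free values greedily so that no nontrivial integer combination with coefficients of total absolute value at most $d^2$ vanishes. Each choice excludes only polylog many values. Choose each dependent value so that its version sums to zero.

Suppose a multiset of $d$ types sums to zero. Substituting for the dependent values shows that it is a sum of versions, and hence a single version. The same substitution shows that the $\nu_z$ are distinct.

Let $\bar\nu=\max_z|\nu_z|$, $\mu=4d\bar\nu$, $M=d\mu+1$ and $\eta=1/(4d^2\bar\nu)$. Give type $z$
$$\text{size }\ \mu+\tfrac1d+(1-\eta)\nu_z\qquad\text{and weight }\ \mu+\nu_z+\tfrac{1-p_z}{d-1}.$$
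The size has integer part $\mu+\nu_z$ and fractional part within $1/(4d^2)$ of $1/d$. Sand has weight 1, and complementary items have total weight $M$.

Consider a bin without a complement, whose typed items form the multiset $S$. Then $|S|\le d$. If $S$ is empty, the claims are clear.

- If $1\le|S|\le d-1$, the items fit and their fractional parts sum to a number in $(0,1)$. The deficit is at least $d-1-|S|+p(S)$, with equality when the bin is topped up with sand.
- If $|S|=d$, the typed items have total size $M+(1-\eta)\nu(S)$, so $\nu(S)\le0$. If $\nu(S)=0$, then $S$ is a version, the bin is full, and the deficit is $p(S)-1$. If $\nu(S)<0$, at most $|\nu(S)|-1$ items of sand fit, and the deficit is at least $d-2+p(S)$.

Now consider a bin holding the complement of a type $z$. It has room for at most one typed item.

- With no typed item, the deficit is at least $1-p_z$, with equality when the bin is topped up with sand.
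- With an item of type $z$, the deficit is zero.
- With an item of type $z'\ne z$, we have $\nu_{z'}<\nu_z$, and at most $\nu_z-\nu_{z'}-1$ items of sand fit. The deficit is at least $d-1+p_{z'}-p_z\ge0$.

Finally, the complement of sand can share a bin only with one item of sand. These cases prove (a)–(c). □
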